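# An Exact Expert Threshold for Worst-Case Retention in Federated Class-Incremental Learning on Separated Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated class-incremental learning (FCIL) uses mixtures of experts to limit forgetting. One recent design routes samples using their labels and then distills the router into a label-free gate. We determine how much such a system can retain in the worst case. We assume fixed features in the Euclidean unit ball and $C$ classes whose convex hulls are at least $\Delta$ apart. *Retention* is the smallest probability, over streams and past examples, that one of $K$ experts still labels the example correctly. Let $u_0=1/2$ and $u_{k+1}=u_k(1-u_k)$, and let $\kappa$ be the least $k\ge1$ with $u_k<\Delta^2$. For fixed $C$ and $\Delta$, the best limiting retention with memory sublinear in the stream length $T$, uniformly in the dimension, is exactly
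$$\min\Big\{1,\ \frac{K}{\min\{C,\kappa\}}\Big\}.$$
It is attained with $O(\log T)$ bits under arbitrary client schedules. Exceeding it by a constant takes $\Omega(T)$ bits in high dimension, even with synchronized clients. In particular, a single label-free predictor can avoid forgetting in this sense if and only if $\Delta>1/2$. Our main learner is efficient per example, but its memory bound is exponential in $\Delta^{-2}$. With $(1+\varepsilon)\Delta^{-2}$ experts and unrestricted computation, polynomial memory suffices for each fixed $\varepsilon>0$.

## 1 Introduction

In *federated class-incremental learning* (FCIL), clients meet new classes at different times, lose access to old data, and must maintain a shared classifier [2]. Yuan et al. [1] address forgetting in this setting with FedFMX, a mixture of experts. During training, its router scores the experts by loss, gradient and Fisher statistics, all of which use the sample's label. For deployment, the router is distilled into a gate that sees only the input. Their analysis bounds optimization error and leaves open what the experts retain.

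Known lower bounds suggest that little can be guaranteed. For some hypothesis classes, remaining accurate on every past task requires memory linear in the number of tasks [3]. Those bounds concern one predictor and specially designed classes. They do not say what a pool of experts changes, or what happens when a backbone separates the classes well. This leads to **Key Question I:** *How many experts are needed so that no past example of any client is forgotten, when memory cannot grow in proportion to the stream?*

The design of [1] raises a second issue. A router that knows the label only needs one expert to be right, whereas a deployed model must commit to one answer. Hence **Key Question II:** *How much retention is necessarily lost when the label-aware router is replaced by a label-free gate?*

We answer both questions exactly for fixed features in the unit ball whose class hulls are $\Delta$ apart. The answer is an integer $\kappa(\Delta)=\Delta^{-2}-\ln\Delta^{-2}+O(1)$, defined by the logistic recursion in the abstract. Our contributions are as follows.

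- We give a deterministic routing tree with which $\kappa(\Delta)$ experts retain every example. Its size is bounded independently of the stream length, the dimension, the number of clients and their schedules (Theorem 1).
- We prove a matching lower bound for all randomized learners. Suppose that $C\ge\kappa$, memory is sublinear and the dimension is large. Then $K<\kappa$ experts retain some example with probability at most $K/\kappa+o(1)$, and this value is attained (Theorems 2 and 3). A label-free gate therefore has optimal retention $1/\kappa$, which is about $\Delta^2$ for small $\Delta$.
- We show that $(1+\varepsilon)\Delta^{-2}$ experts retain every example while storing $C^{O(1/\varepsilon^2)}d\log(4/\Delta)$ examples in dimension $d$ (Theorem 4). This learner is not computationally efficient.

## 2 Related Work

### 2.1 Memory in Class-Incremental Learning

The closest result is due to Chen, Papadimitriou and Peng [3]. They construct hypothesis classes for which every one-pass learner, even an improper one, needs memory linear in the number of tasks. Their proof hides an important example among decoys and tests the learner on it later. Our lower bound applies this idea at several nested levels and adds an extremal Euclidean embedding. Knoblauch and Diethe [5], correcting [4], prove memory lower bounds for tasks given by Boolean clauses. Khademi Nori and Wang [6] bound average task confusion by a Mahalanobis margin for Gaussian features.

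In streaming geometry, Agarwal and Sharathkumar [7] use nearly orthogonal vectors to prove space lower bounds for enclosing balls and related problems. Andoni et al. [8] study the space needed to approximate the average SVM objective. These works approximate a geometric or loss value, while we allow arbitrary predictors and ask about each past example. To our knowledge, no exact separation threshold for retention was known, even for two classes and one predictor.

### 2.2 Mixtures of Experts and List Prediction

Li et al. [9] analyze forgetting for a particular mixture of experts in overparameterized linear regression. Our lower bound applies to every architecture. Label-aware routing among $K$ experts amounts to predicting a list of $K$ labels. Moran et al. [10] bound the mistakes that list predictors make on arriving examples, but do not require the final list to be correct on earlier ones.

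Our first learner is a hierarchical mixture with affine gates [11], and its prototypes are updated by Gilbert's line-search step [12]. Our second learner combines exponential weights [13] with Gaussian perturbation, as used in margin bounds [14] and randomized smoothing [15].

## 3 Methodology

We define the problem in §3.1, build the routing tree in §3.2, extract the experts in §3.3, and discuss federated use in §3.4.

### 3.1 Preliminaries

There are $N$ clients, each receiving a sequence of tasks. We list all their examples in order of arrival as $(x_t,y_t)_{t\le T}$, where $x_t\in\mathbb R^d$, $\|x_t\|\le1$, $y_t\in[C]$ and $C\ge2$. The clients' schedules are arbitrary. The stream is fixed independently of the learner's random bits.

A *learner with $M$ bits* reads the stream once and carries an $M$-bit state from one example to the next. The state includes all weights, Fisher statistics and replay buffers, wherever they are held. The learner may use the problem parameters, the time $t$, read-only random bits and unlimited computation. Its final state and random bits determine $K$ *experts* $f_1,\dots,f_K$, which are arbitrary functions from the unit ball to $[C]$. Write $L(x)=\{f_1(x),\dots,f_K(x)\}$. The learner's *retention* is
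$$\inf_{\text{streams}}\ \min_{t\le T}\ \Pr\big[y_t\in L(x_t)\big].\tag{1}$$
The infimum is over the streams allowed by Assumption 1 in §4, which keeps the class hulls $\Delta$ apart.

Quantity (1) is the worst-case accuracy of an ideal label-aware router, and also the worst-case top-$K$ accuracy. Any deployed model that returns one label is a learner with $K=1$, however many experts it uses internally.

Define
$$u_0=\tfrac12,\qquad u_{k+1}=u_k(1-u_k),\qquad \kappa(\Delta)=\min\{k\ge1:u_k<\Delta^2\}.\tag{2}$$

### 3.2 Prototype Routing Tree

Fix $k\ge1$ with $u_k<\Delta^2$, and put $\eta=(\Delta^2-u_k)/4$. The tree starts with an unlabeled root whose prototype is $0$. Every other node $v$ has a label and a prototype $m_v$. If $w$ is the parent of $v$, the *gate* of $v$ is the halfspace
$$\{x:\langle x-m_v,\ m_w-m_v\rangle\le\eta\}.\tag{3}$$

The *path* of $x$ starts at the root. It repeatedly moves to the **oldest** child whose gate contains $x$, and stops when there is none. A pair $(x,y)$ is *covered* if the path of $x$ contains a node labeled $y$.

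A covered example is discarded. For an uncovered example $(x,y)$, let $w$ be the last node of its path. We add a child $v$ of $w$ with label $y$ and choose its prototype as follows.

1. If $w$ has no earlier child labeled $y$, set $m_v=x$.
2. Otherwise, let $m$ be the prototype of its most recent child labeled $y$. Set $m_v$ to the point of the segment $[m,x]$ closest to $m_w$.

Existing nodes are never modified.

### 3.3 Expert Selection

Let $m_1,\dots,m_r$ be the prototypes on the path of $x$, omitting the root. Call position $j$ *active* if $j=r$ or
$$\operatorname{dist}\big(m_{j+1},[m_j,x]\big)\ge\Delta.\tag{4}$$
Expert $i\in[k]$ returns the label at the $i$-th active position, or an arbitrary label if there is none.

The reason for (4) is geometric. If $x$ belongs to the class of $m_j$, the whole segment $[m_j,x]$ lies in that class's hull. It must then stay away from $m_{j+1}$, which belongs to another class. Thus (4) discards only labels that are impossible for $x$.

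### 3.4 Discussion

A client downloads the tree and uploads only its uncovered examples. The server checks each upload against the current tree and inserts it if it is still uncovered. Coverage only grows (Lemma 1), so a stale copy never causes a needed example to be discarded. Clients therefore need no common schedule and no memory of earlier tasks. Uploads and prototypes can reveal individual features, and we make no privacy claim.

## 4 Theoretical Analysis

All proofs are in Appendices A–D.

**Assumption 1 (Separated Features).** For a known $\Delta\in(0,2]$, there are unknown convex subsets $A_1,\dots,A_C$ of the unit ball, possibly empty, at pairwise distance at least $\Delta$, such that $x_t\in A_{y_t}$ for all $t$.

Equivalently, each pair of classes is linearly separable with margin $\Delta/2$. Three lemmas describe the tree under this assumption.

**Lemma 1 (Stability).** *Each example is covered once it has been processed, and a covered pair stays covered. If $(x,y)$ is covered and $x\in A_y$, then $y$ is the label of an active position of $x$.*

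**Lemma 2 (Bounded Growth).** *The tree has depth less than $1+1/u_k$, and each node has at most $17C/\eta^2$ children.*

**Lemma 3 (Expert Count).** *Every $x$ in the unit ball has at most $k$ active positions.*

**Theorem 1 (No Forgetting).** *Under Assumption 1, if $u_k<\Delta^2$, the routing tree has retention $1$ with $k$ experts. It uses $O(Cd/(\eta^2u_k))$ arithmetic operations per example and creates at most*
$$B=2\big(17C/\eta^2\big)^{1+1/u_k}$$
*nodes, whatever the values of $T$, $N$ and $d$.*

The guarantee extends to each client's unseen data.

**Corollary 1 (Generalization).** *Suppose that every example lies in its set $A_y$. Let one task contribute at least $(2B+8\ln(1/\delta))/\varepsilon$ i.i.d. examples from a distribution $\mathcal D$ with $x\in A_y$ almost surely. Assume that they occupy fixed positions in the stream and are independent of the other examples. With probability at least $1-\delta$, we have $\Pr_{\mathcal D}[y\notin L(x)]\le\varepsilon$ at the end of that task and at all later times.*

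The same recursion governs the lower bound.

**Theorem 2 (Forced Forgetting).** *Let $1\le K<n\le C$, $\Delta^2\le u_{n-1}$, $0<\varepsilon\le1-K/n$ and $T=nN$. In some dimension $d=O(n^3N/\varepsilon)$, every learner with $K$ experts and retention at least $K/n+\varepsilon$ needs*
$$M\ge\varepsilon^2N/2$$
*bits. If $\Delta^2<u_{n-1}$, the same holds in dimension*
$$d=O\big(n^2(u_{n-1}-\Delta^2)^{-2}\log(nN/\varepsilon)\big).$$
*The hard streams have $n$ synchronized stages. In stage $j$, each of the $N$ clients receives one example of class $j$. The bound holds even if memory is limited only between stages.*

Theorem 2 thus allows unlimited local training and communication within a stage. The examples can also be assigned to $nN$ clients that each appear once, in which case it bounds the server's memory alone. Combining the two directions gives our main result.

**Theorem 3 (Exact Retention Law).** *Fix $C$, $\Delta$ and $K$, and set*
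$$n=\min\{C,\kappa(\Delta)\},\qquad \rho^\star=\min\{1,K/n\}.$$
*Under Assumption 1, the following hold, with constants depending only on $C$, $\Delta$ and $\varepsilon$.*

*(a) For all $T\ge2$ and $d$, retention $\rho^\star$ is attainable with $O(d)$ bits, and retention $\rho^\star-1/T$ is attainable with $O(\log T)$ bits.*

*(b) If $K<n$ and $0<\varepsilon\le1-\rho^\star$, then for $T$ divisible by $n$, retention $\rho^\star+\varepsilon$ requires $\Omega(T)$ bits in some dimension $d=O(T)$. Unless $\Delta^2=u_{n-1}$, dimension $O(\log T)$ suffices for this lower bound.*

*Moreover, $\kappa(\Delta)=\Delta^{-2}-\ln\Delta^{-2}+O(1)$ as $\Delta\to0$.*

For $K<C$, retention tending to $1$ is therefore possible with sublinear memory in all dimensions **if and only if $\Delta>\sqrt{u_K}$**. This answers Key Question I.

| Experts $K$ | 1 | 2 | 3 | 4 | 5 | 8 |
|---|---|---|---|---|---|---|
| Threshold $\sqrt{u_K}$ (rounded) | 0.500 | 0.433 | 0.390 | 0.359 | 0.335 | 0.286 |

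The case $K=1$ answers Key Question II. For example, let $\Delta=0.38$ and $C\ge4$. Four experts with label-aware routing forget nothing, while the best label-free model with sublinear memory has limiting retention exactly $1/4$. No distillation loss can close this gap.

The upper bound allows arbitrary schedules and the lower bound uses synchronized ones. Hence temporal class misalignment does not change the optimal value.

The bound $B$ is exponential in $\Delta^{-2}$. Slightly more experts remove this dependence.

**Theorem 4 (Polynomial Memory).** *Under Assumption 1, let $0<\varepsilon\le1$ and $K\ge(1+\varepsilon)/\Delta^2$. There is a deterministic learner with $K$ experts and retention $1$ whose state is a list of at most*
$$C^{O(1/\varepsilon^2)}\,d\log(4/\Delta)$$
*examples. The implied constant is absolute. The running time is not polynomial.*

## 5 Conclusion

For separated features, we determined the optimal worst-case retention of $K$ experts with sublinear memory. Label-aware routing needs exactly $\min\{C,\kappa(\Delta)\}$ experts to forget nothing. A label-free predictor can guarantee only the reciprocal of that number.

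These results concern every individual example. The lower bound does not rule out high average accuracy, so it does not conflict with the experiments of [1]. Our upper bounds require fixed, separable features, and we have not evaluated them empirically. It remains open whether $O(\Delta^{-2})$ experts can achieve retention $1$ with time and memory both polynomial in $C$, $d$ and $1/\Delta$.

## Appendix A. Analysis of the Routing Tree

Put $\theta=\Delta^2-2\eta=u_k+2\eta$. Since $u_k<1$,
$$\frac{\theta}{1+2\eta}>u_k.\tag{5}$$

**Proof of Lemma 1.** When $(x,y)$ creates a child $v$ of $w$,
$$\langle x-m_v,m_w-m_v\rangle\le0.$$
This is immediate in case 1. In case 2 it is the optimality condition for projecting $m_w$ onto $[m,x]$. No older child of $w$ accepts $x$, so the path of $x$ now reaches $v$, and $(x,y)$ is covered.

A new child is younger than its siblings. It therefore affects only paths that previously ended at its parent, and it extends them. Hence covered pairs stay covered.

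By induction and convexity, a node labeled $y$ has its prototype in $A_y$. Its label differs from those of its ancestors, because the example that created it was uncovered.

Now let $x\in A_y$, and let position $j$ of its path have label $y$. If $j=r$, it is active. Otherwise $[m_j,x]\subseteq A_y$ and $m_{j+1}$ lies in another class's set, so (4) holds. ∎

**Proof of Lemma 2.** For a path of $x$, put $m_0=0$ and $R_j=\|x-m_j\|$. The gate condition (3) gives
$$R_{j-1}^2\ge R_j^2+\|m_{j-1}-m_j\|^2-2\eta.$$
Consecutive labeled nodes belong to different classes, so
$$R_1^2\le1+2\eta,\qquad R_j^2\le R_{j-1}^2-\theta\quad(j\ge2).\tag{6}$$
By (5), $r-1\le(1+2\eta)/\theta<1/u_k$. Every node lies on the path of the example that created it, which proves the depth bound.

Consider consecutive children of $w$ with the same label and prototypes $m,m'$. Let $x$ be the example that created the second. The gate of the first rejected $x$, so $\langle x-m,m_w-m\rangle>\eta$. Since $\eta\le1$, the point $m+\frac\eta4(x-m)$ lies on $[m,x]$. Using $\|x-m\|\le2$,
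$$\|m_w-m'\|^2\le\|m_w-m\|^2-\frac{\eta^2}{2}+\frac{\eta^2}{4}.$$
These squared distances lie in $[0,4]$. Each label therefore has at most $1+16/\eta^2\le17/\eta^2$ children at $w$. ∎

**Proof of Lemma 3.** Let $j<r$ be active, and put $a=m_j-x$ and $b=m_{j+1}-x$. The gate at position $j+1$ gives $\langle a,b\rangle\ge R_{j+1}^2-\eta$.

By (4) and (6), $0<R_{j+1}\le R_j$, so $t=R_{j+1}^2/R_j^2\in(0,1]$. The point $x+ta$ lies on $[m_j,x]$. Therefore
$$\Delta^2\le\|b-ta\|^2\le R_{j+1}^2-2t(R_{j+1}^2-\eta)+t^2R_j^2\le R_{j+1}^2(1-t)+2\eta.$$
Write $p_i=\theta/R_i^2$ whenever $R_i>0$. The last display says $p_{j+1}\le1-p_j/p_{j+1}$, that is,
$$p_j\le p_{j+1}(1-p_{j+1}).\tag{7}$$

Suppose there are $k$ active positions $j_1<\dots<j_k$ before the last position. By (7), $p_{j_k}\le1/4=u_1$.

The numbers $p_i$ increase along the path, and $p\mapsto p(1-p)$ increases on $[0,1/2]$. So if $p_{j_{i+1}}\le u_\ell$, then $p_{j_i+1}\le u_\ell$, and (7) gives $p_{j_i}\le u_{\ell+1}$. By induction, $p_{j_1}\le u_k$.

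However, (5) and (6) give $p_{j_1}\ge\theta/(1+2\eta)>u_k$, a contradiction. At most $k-1$ positions before the last are active. ∎

**Proof of Theorem 1.** Lemmas 1 and 3 give retention $1$. Summing the branching bound of Lemma 2 over the levels gives at most $B$ nodes. Routing inspects only the children of nodes on one path, and each inspection takes $O(d)$ operations. ∎

**Proof of Corollary 1.** Let the task have $\nu$ examples. The $\mathcal D$-mass of uncovered pairs never increases. If it exceeds $\varepsilon$ after the task, then each of the task's examples was uncovered on arrival with conditional probability greater than $\varepsilon$. Yet at most $B$ examples are ever uncovered on arrival.

Coupling with independent Bernoulli variables bounds the probability of this event by
$$\Pr[\operatorname{Bin}(\nu,\varepsilon)\le B]\le e^{-\nu\varepsilon/8}\le\delta.$$
Here we used $B\le\nu\varepsilon/2$ and the Chernoff bound. Lemmas 1 and 3 turn coverage into membership in $L(x)$ at all later times. ∎

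## Appendix B. Proof of Theorem 2

We use the Johnson–Lindenstrauss lemma [16] in the following form. For any $P\ge2$ vectors of norm at most $1$ and any $\zeta,\delta\in(0,1)$, a random linear map into dimension $O(\zeta^{-2}\log(P/\delta))$ changes all their inner products, including squared norms, by at most $\zeta$ with probability at least $1-\delta$. The distribution of the map does not depend on the vectors.

**Step 1: The streams.** Put $q=\lceil2n^2N/\varepsilon\rceil$ and $u=u_{n-1}$. Define
$$R_j^2=\frac{u}{u_{n-j}}\quad(1\le j\le n),\qquad R_{n+1}=0,\qquad s_j=\sqrt{R_j^2-R_{j+1}^2}.$$
The $R_j$ decrease and $R_1=1$. Take an orthonormal basis $(e_{j,b})_{j\in[n],b\in[q]}$. Map each word $z\in[q]^n$ to the unit vector $\phi(z)=\sum_js_je_{j,z_j}$.

Draw a secret word $a\in[q]^n$ and a client $I\in[N]$ uniformly and independently. For each stage $j$ and client $i$, draw a word $z^{j,i}$ whose first $j-1$ symbols agree with $a$. Its other symbols are fresh and uniform. Client $i$ receives $(\phi(z^{j,i}),j)$ in stage $j$. Call this law $Q$.

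For $J\in[n]$, let $P_J$ be the same law with $z^{J,I}$ replaced by $a$.

**Step 2: Separation.** Call an outcome of $P_J$ *good* if, for every $j$, each unreplaced word of stage $j$ differs from $a$ in all positions $j,\dots,n$. This fails with probability at most $n^2N/q\le\varepsilon/2$.

For a good outcome, project orthogonally onto the span of $e_{1,a_1},\dots,e_{n,a_n}$. The unreplaced examples of class $j$ map to $m_j=\sum_{i<j}s_ie_{i,a_i}$. The planted example $x=\phi(a)$ is unchanged. Thus class $J$ maps into $[m_J,x]$, and each other class $j$ maps to the point $m_j$.

For $i<j$, the triangle with vertices $m_i,m_j,x$ has a right angle at $m_j$. Its hypotenuse has length $R_i$, and one leg has length $R_j$. Its squared altitude from $m_j$ is
$$R_j^2\Big(1-\frac{R_j^2}{R_i^2}\Big)\ge R_j^2\Big(1-\frac{R_j^2}{R_{j-1}^2}\Big)=\frac{u}{u_{n-j}}\Big(1-\frac{u_{n-j+1}}{u_{n-j}}\Big)=u.$$
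Hence $\|m_i-m_j\|^2\ge u$ for $i\ne j$, and $\operatorname{dist}(m_j,[m_J,x])^2\ge u$ for $j>J$.

For $j<J$, the vector $x-m_J$ is orthogonal to $m_J-m_j$. The distance from $m_j$ to $[m_J,x]$ is then $\|m_J-m_j\|\ge\sqrt u$.

Projection does not increase distances. Good outcomes therefore satisfy Assumption 1 in dimension $nq$.

If $\Delta^2<u$, take $\zeta=(u-\Delta^2)/(5n)$. Fix a linear map $W$ that preserves the inner products of the $nq$ basis vectors to within $\zeta$. Then
$$\big|\|Wv\|^2-\|v\|^2\big|\le\zeta\|v\|_1^2\quad\text{for every }v.$$
Every point of a class hull has $\ell_1$ norm at most $\sqrt n$. Replacing $\phi$ by $W\phi/\sqrt{1+n\zeta}$ thus keeps all examples in the unit ball. The squared distances between hulls remain at least $(u-4n\zeta)/(1+n\zeta)\ge\Delta^2$. This gives the smaller dimension in the theorem.

**Step 3: The planted stage is hidden.** Fix $J$ and the learner's random bits. Let $\Pi$ consist of $a_1,\dots,a_{J-1}$ and all words from stages before $J$. Let $S$ be the state after stage $J$.

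Under both $P_J$ and $Q$, the $N$ words of stage $J$ are, given $(\Pi,I)$, independent and uniform among words with the required prefix. Under $P_J$, the secret $a$ is the $I$-th of them. Under $Q$, it is a further independent word with that prefix. Writing $\mathsf I$ for mutual information in nats,
$$\mathrm{KL}\big(P_J^{\Pi,I,S,a}\,\big\|\,Q^{\Pi,I,S,a}\big)=\frac1N\sum_{i=1}^N\mathsf I(S;z^{J,i}\mid\Pi)\le\frac{\mathsf I(S;z^{J,1},\dots,z^{J,N}\mid\Pi)}N\le\frac{M\ln2}N.$$
The first inequality uses the conditional independence of the words.

The final state is generated from $(S,a)$ by the same random procedure under both laws. Data processing and Pinsker's inequality give
$$P_J\big[J\in L(\phi(a))\big]\le Q\big[J\in L(\phi(a))\big]+\sqrt{\frac{M\ln2}{2N}}.\tag{8}$$
This remains true after averaging over the learner's random bits.

**Step 4: Conclusion.** Under $P_J$, the pair $(\phi(a),J)$ occurs in the stream. By Step 2 and the assumed retention, the left side of (8) is at least
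$$(K/n+\varepsilon)(1-\varepsilon/2)\ge K/n+\varepsilon/2.$$
The law $Q$ does not depend on $J$, and $|L(\phi(a))|\le K$. The first term on the right of (8) therefore averages to at most $K/n$ over $J$. Hence $M\ge\varepsilon^2N/(2\ln2)\ge\varepsilon^2N/2$. ∎

## Appendix C. Proof of Theorem 3

**Part (a).** We first produce a list of $n$ labels that contains the correct one. If $n=C$, list all labels. Otherwise use the tree with $k=\kappa(\Delta)$.

To bound its memory in bits, choose $\xi\in(0,\Delta/2)$ with $(\Delta-2\xi)^2>u_k$. Round every training and test input to a $\xi$-net of the unit ball, of size $2^{O(d)}$. The rounded stream satisfies Assumption 1 with separation $\Delta-2\xi$. The tree is determined by the boundedly many rounded examples that create nodes, so $O(d)$ bits suffice.

For the $O(\log T)$ bound, choose for each pair of nonempty classes a unit vector $v$ with $\langle v,x-x'\rangle\ge\Delta$ for all $x$ in the first class and $x'$ in the second. Apply a Johnson–Lindenstrauss map with accuracy $\zeta$ and failure probability $1/T$, and divide by $\sqrt{1+\zeta}$. The learner can do this without knowing the vectors $v$.

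Except with probability $1/T$, the images of the inputs and of these vectors lie in the unit ball. The projected stream then has separation at least $(\Delta-2\zeta)/(1+\zeta)$. For a small constant $\zeta$, this exceeds $\sqrt{u_k}$. Now apply the previous construction in dimension $O(\log T)$. To enforce the memory bound on the failure event, clip inputs to the ball and cap the number of nodes.

If $K\ge n$, output the list. If $K<n$, output $K$ of its $n$ positions, chosen uniformly at random. This multiplies retention by at least $K/n$.

**Part (b).** Since $2\le n\le\kappa(\Delta)$, definition (2) gives $u_{n-1}\ge\Delta^2$. Apply Theorem 2.

**Asymptotics.** The reciprocals $b_k=1/u_k$ satisfy $b_0=2$ and
$$b_{k+1}=b_k+1+\frac1{b_k-1}.$$
Hence $k+2\le b_k\le k+2+\sum_{i=1}^k1/i$. Substituting both bounds into the recursion gives $b_k=k+\ln k+O(1)$. The claim follows from $b_{\kappa-1}\le\Delta^{-2}<b_\kappa$. ∎

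## Appendix D. Proof of Theorem 4

If $K\ge C$, output all labels. Assume $K<C$, and set
$$s=\frac{\varepsilon}{16},\quad \lambda=(64C^2)^{4/s^2},\quad \gamma=\frac{(1-s)\Delta}2,\quad \tau=(1-s)\gamma,\quad \sigma=\frac{(1-3s)\Delta}{\sqrt{2\ln\lambda}}.$$

The learner maintains a growing label set at every point of $\mathbb R^d$. A potential function forces large sets to have very small Gaussian measure. Smoothing then converts this into a bound at every input.

**Step 1: Hypotheses.** A hypothesis $h$ specifies, for each $y<y'$, an affine function $g_{y,y'}(z)=\langle v,z\rangle-b$ with $\|v\|\le1$ and $|b|\le1$. Put $g_{y',y}=-g_{y,y'}$. Restrict $v$ and $b$ to $(s\Delta/4)$-nets. This gives a finite class $\mathcal H$ with
$$\beta:=\ln|\mathcal H|=O\big(C^2d\log(4/(s\Delta))\big).$$

Let $G_h(z,y)=\min_{y'\ne y}g_{y,y'}(z)$. We say that $h$

- *fits* $(x,y)$ if $G_h(x,y)\ge\gamma$;
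- *asserts* $y$ at $z$ if $G_h(z,y)>\tau$;
- *rejects* $y$ at $z$ if $G_h(z,y)<-\tau$.

A hypothesis that asserts one label rejects all others. By Assumption 1, some $h^\star\in\mathcal H$ fits the whole stream: round the separating hyperplanes, and use constant functions for pairs involving an empty class.

Suppose $h$ fits $(x,y)$ and $z\sim\mathcal N(x,\sigma^2I)$. We have $\gamma-\tau=s\gamma$ and $\gamma+\tau\ge(1-2s)\Delta$. Gaussian tail bounds and a union bound over $y'$ give
$$\Pr[h\text{ does not assert }y\text{ at }z]\le C\lambda^{-s^2/4}=\frac1{64C},\tag{9}$$
$$\Pr[h\text{ rejects }y\text{ at }z]\le C\lambda^{-1-2s}\le\frac1{64C\lambda}.\tag{10}$$

**Step 2: The learner.** Let $\mu=\mathcal N(0,\sigma^2I)$. Partition $\mathbb R^d$ into finitely many measurable cells on which all assertions and rejections are constant. Since $\mu$ has no atoms, we may refine the partition so that every cell $\omega$ has $\mu(\omega)\le1/(16\beta\lambda^{C+2})$.

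Each cell has a label set $\Lambda(\omega)$, initially empty. Write $\Lambda(z)$ for the set of the cell containing $z$. Define
$$\psi_h(\omega)=\begin{cases}1,&\Lambda(\omega)=\varnothing,\\ \lambda^{\ell-1}\big(\tfrac18+\lambda\,\mathbf 1[h\text{ rejects }y\text{ on }\omega]\big),&|\Lambda(\omega)|=\ell\ge1,\end{cases}$$
where $y$ is the label most recently added to $\Lambda(\omega)$.

The learner also has a set $V\subseteq\mathcal H$, initially all of $\mathcal H$. Put
$$Z(h)=\sum_\omega\mu(\omega)\psi_h(\omega),\qquad \Psi=\sum_{h\in V}e^{\beta Z(h)},\qquad p(h)=\frac{e^{\beta Z(h)}}{\Psi}\quad(h\in V).$$

Call $(\omega,y)$ *eligible* if $y\notin\Lambda(\omega)$ and
$$p(h\text{ asserts }y\text{ on }\omega)\ge\frac12,\qquad p(h\text{ rejects }y\text{ on }\omega)\le\frac1{8\lambda}.$$
To *saturate* is to add eligible labels one at a time, with fixed tie-breaking, until none remains. The distribution $p$ is recomputed after each addition. This terminates because there are finitely many pairs.

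The learner saturates at the start. Its list is
$$L(x)=\Big\{y:\Pr_{z\sim\mathcal N(x,\sigma^2I)}[y\notin\Lambda(z)]\le\frac1{2C}\Big\}.$$
When an example $(x,y)$ arrives with $y\notin L(x)$, the learner stores it, removes from $V$ the hypotheses that do not fit it, and saturates. Other examples are discarded. The ordered list of stored examples determines the entire state, and the lists $L(x)$ only grow.

**Step 3: The potential never increases.** Suppose an eligible label $y$ is added to a cell $\omega$ that had $\ell$ labels. Before the addition,
$$\psi_h(\omega)\ge\lambda^\ell\,\mathbf 1[h\text{ asserts }y\text{ on }\omega].$$
For $\ell=0$ this is clear. For $\ell\ge1$, asserting $y$ implies rejecting the most recently added label.

Let $\lambda^\ell D_h$ be the change in $\psi_h(\omega)$. Eligibility gives $\mathbb E_pD_h\le\frac18+\frac18-\frac12=-\frac14$, and $|D_h|\le2\lambda$.

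Put $\chi=\beta\mu(\omega)\lambda^\ell\le1/(16\lambda^2)$. Using $e^t\le1+t+t^2$ for $|t|\le1$, the addition multiplies $\Psi$ by
$$\mathbb E_pe^{\chi D_h}\le1-\chi/4+4\chi^2\lambda^2\le1.$$

Removing hypotheses cannot increase $\Psi$ either. Initially $\Psi=e^{2\beta}$, and $h^\star$ is never removed. Thus at all times
$$1\le\Psi\le e^{2\beta},\qquad Z(h^\star)\le2.\tag{11}$$

**Step 4: Few examples are stored, and all are retained.** Suppose the state is saturated and $y\notin L(x)$. With probability greater than $1/(2C)$ over $z\sim\mathcal N(x,\sigma^2I)$, the label $y$ is missing from $\Lambda(z)$, and hence fails one of the two eligibility inequalities. Therefore
$$\mathbb E_{h\sim p}\,\mathbb E_z\Big[2\cdot\mathbf 1[h\text{ does not assert }y\text{ at }z]+8\lambda\,\mathbf 1[h\text{ rejects }y\text{ at }z]\Big]>\frac1{2C}.$$
If $h$ fits $(x,y)$, the inner expectation is less than $1/(4C)$ by (9) and (10). For every $h$, it is at most $10\lambda$. It follows that
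$$p\big(h\text{ does not fit }(x,y)\big)\ge\frac1{40C\lambda}.\tag{12}$$

Each stored example thus multiplies $\Psi$ by at most $1-1/(40C\lambda)$. By (11), the number of stored examples is at most
$$80C\lambda\beta=C^{O(1/\varepsilon^2)}d\log(4/\Delta).$$

After $(x,y)$ is stored, every hypothesis in $V$ fits it. So (12) forces $y\in L(x)$ after saturation. Since lists only grow, every example remains in its list.

**Step 5: Lists are short.** Let $E=\{z:|\Lambda(z)|\ge K+1\}$. On $E$ we have $\psi_{h^\star}\ge\lambda^K/8$, so (11) gives
$$\mu(E)\le16\lambda^{-K}.\tag{13}$$

Suppose $\|x\|\le1$ and $L(x)$ contains $K+1$ labels. Let $\omega_0$ be a standard Gaussian vector. Since $K+1\le C$, a union bound gives $\Pr[x+\sigma\omega_0\in E]\ge1/2$. Also $\Pr[\langle x,\omega_0\rangle\le1]>3/4$. Changing measure,
$$\mu(E)=\mathbb E\Big[\mathbf 1_E(x+\sigma\omega_0)\,e^{-\|x\|^2/(2\sigma^2)-\langle x,\omega_0\rangle/\sigma}\Big]\ge\frac14\,e^{-1/(2\sigma^2)-1/\sigma}.$$

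Combine this with (13) and the inequality $1/\sigma\le s/(2\sigma^2)+1/(2s)$ to obtain
$$K\ln\lambda\le\frac{1+s}{(1-3s)^2}\cdot\frac{\ln\lambda}{\Delta^2}+\frac1{2s}+\ln64.$$
Since $\ln\lambda\ge22/s^2$ and $\Delta\le2$, the last two terms sum to less than $s\ln\lambda/\Delta^2$. For $s\le1/16$, we have $(1-3s)^{-2}\le1+9s$. Hence
$$K\Delta^2<(1+s)(1+9s)+s\le1+12s<1+\varepsilon.$$
This contradicts $K\ge(1+\varepsilon)/\Delta^2$. Every list therefore has at most $K$ labels, and these labels define the $K$ experts. ∎
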